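\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{cat}{Category}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Improved Greedy Curvature Bound in Finite-Horizon String Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Over, Li, Chong, and Pezeshki gave a computable guarantee for the greedy algorithm on string matroids and showed that it dominates the greedy curvature bound of Conforti and Cornu\'ejols. We give a self-contained proof in two paragraphs. Earlier proofs match the optimal actions to the greedy steps, either by an inductive reordering lemma or by assumption. We sort the optimal actions by value instead, after which no matching is needed. We also correct one definition in the original statement for domains in which actions may repeat.
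\end{abstract}

\section{Introduction}
Many problems in control ask for a sequence of $K$ actions that maximizes an objective with diminishing returns. Exact search is usually too expensive, so the actions are chosen greedily, and one wants a guarantee on the result that can be computed from the greedy run itself.

Conforti and Cornu\'ejols \cite{cc} gave such a guarantee for set matroids in terms of the \emph{greedy curvature}. Van Over \emph{et al.} \cite[Theorem 2]{source} improved it and extended it to strings. They defined a computable upper bound $B$ on the optimal value, and proved that the greedy value divided by $B$ is at least the greedy curvature bound. The simplest arguments we know for results of this kind are in the later papers \cite{li,general} by the same authors. Like the original, these need the $i$th optimal action to be available at the $i$th greedy step. On a matroid, arranging this takes a separate lemma, proved by induction.

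The present proof has the following features:
\begin{itemize}
\item It has no reordering lemma and no induction. The augmentation axiom is applied directly to the $i$ most valuable optimal actions, as in the classical analysis of additive objectives \cite{rado,gale,edmonds}.
\item One argument covers both classes of domains in \cite{source}, with no translation between set and string objectives and no auxiliary coefficients $\beta_i$.
\item It treats the bound $B$ itself and allows zero marginal gains, which the curvature comparisons in \cite{li,general} exclude.
\end{itemize}

Section II fixes the setting, and Section III describes the earlier proofs and what we borrow from them. Section IV contains the theorem and its proof. Section V traces the proof on a sensor coverage example.

\section{Mathematical Preliminaries}
\subsection{Problem Setup}
A \textbf{string} is a finite sequence of elements of an action set $\mathcal A$. Let $X$ be a set of strings whose longest members have length $K\ge1$. An action $a$ is \textbf{feasible} at $A\in X$ if the string $A\cdot a$, obtained by appending $a$ to $A$, lies in $X$. The objective is a function $f:X\to\mathbb R$ with $f(\emptyset)=0$. We write
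\[
\rho_a(A)=f(A\cdot a)-f(A),\qquad f(a)=\rho_a(\emptyset).
\]

Let $O_K=(o_1,\dots,o_K)$ maximize $f$ on $X$. Let $G_K=(g_1,\dots,g_K)$ be a \textbf{greedy string}: each $g_i$ maximizes $\rho_a(G_{i-1})$ over the actions $a$ feasible at $G_{i-1}$. Here $G_i$ and $O_i$ denote prefixes of length $i$. The greedy gains are
\[
d_i=\rho_{g_i}(G_{i-1}),\quad\text{so that}\quad f(G_K)=d_1+\dots+d_K.
\]
As in \cite{source}, all maxima are taken to be attained. This is automatic when $\mathcal A$ is finite.

\subsection{Finite Rank String Matroids}
We use the axioms of Zhang \emph{et al.} \cite{zhang}.

\begin{definition}
The set $X$ is a \textbf{string matroid} of rank $K$ if it has the following two properties.
\begin{enumerate}
\item Heredity: deleting any entries from a string of $X$ leaves a string of $X$.
\item Augmentation: if $A,C\in X$ and $|C|=|A|+1$, then some entry of $C$ is feasible at $A$.
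\end{enumerate}
\end{definition}

\begin{remark}
The definition in \cite{source} asks only for closure under prefixes, but the theorem there concerns two classes, and both satisfy Definition 1. The \emph{uniform string matroid} consists of all strings of length at most $K$, repetitions allowed, and both properties are immediate. A \emph{string matroid arising from a set matroid} consists of all orderings of the independent sets of a matroid of rank $K$, and the two properties are the matroid axioms.
\end{remark}

\subsection{Assumptions}
Throughout, $X$ is a string matroid of rank $K$. Whenever $a$ is feasible at $A$, heredity shows that $f(a)$ is defined, and we assume the following.

\begin{ass}
$\rho_a(A)\ge0$.
\end{ass}

\begin{ass}
$\rho_a(A)\le f(a)$.
\end{ass}

The first is forward monotonicity, and the second is diminishing returns relative to the empty string. Both hold for all the string and set submodular functions of \cite{source}.

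By Definition 1, any string of $X$ shorter than $K$ can be extended. So the greedy algorithm runs for $K$ steps, and by Assumption 1 nothing is lost in taking the optimal string to have length $K$. We suppose that $d_1>0$, since otherwise $f$ vanishes identically.

\section{Previous Work}
The relevant arguments fall into three categories.

\begin{cat}
\textbf{Proofs That Construct a Matching}
\end{cat}
Conforti and Cornu\'ejols \cite[Lemma 2.2]{cc} reorder an optimal basis so that $o_i$ is feasible at $G_{i-1}$ for every $i$. This result is quoted as Lemma 3 of \cite{source}. A version for strings is proved by descending induction in \cite[Theorem 3]{zhang}. For a related total curvature bound, Sviridenko \emph{et al.} \cite[Theorem 8.1]{svw} obtain the ordering from a basis exchange bijection.

\begin{cat}
\textbf{Proofs That Assume a Matching}
\end{cat}
The closest works to ours are \cite{li,general}. They replace $B$ by a different quantity: the sum over $i$ of the largest $f(a)$ with $a$ feasible at $G_{i-1}$. Their proofs are short, but feasibility of $o_i$ at $G_{i-1}$ is a hypothesis, called $\mathbf A_1$. To apply them to a set matroid one still needs the reordering lemma. Their comparison with the greedy curvature bound also divides by marginal gains, which are assumed positive.

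\begin{cat}
\textbf{Proofs for Additive Objectives}
\end{cat}
For additive objectives on a matroid, the greedy algorithm is optimal \cite{rado,gale,edmonds}. The textbook proof \cite[Section 1.8]{oxley} sorts a competing basis by weight and augments the first $i-1$ greedy elements from its $i$ heaviest elements.

\medskip
The first half of our proof borrows this sorting device. Our observation is that it suffices for nonadditive, order-dependent objectives as well, because greedy curvature compares each marginal gain with the fixed weight $f(a)$. The second half is not a new idea. It is the estimate of \cite{source} and \cite[Lemma 1 and Theorem 1]{general}, which goes back to \cite[Theorem 3.1]{cc}, written with denominators cleared.

\section{Main Results}
We first recall the quantities in the theorem of \cite{source}.

\begin{definition}
For $1\le i\le K$, let $\alpha_i$ be the infimum of $\rho_a(G_{i-1})/f(a)$ over the actions $a$ feasible at $G_{i-1}$ with $f(a)>0$. If there is no such action, let $\alpha_i=1$. Put $\alpha=\min_i\alpha_i$. The \textbf{greedy curvature} is $\alpha_G=1-\alpha$.
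\end{definition}

Thus $\alpha_1=1$, and $0\le\alpha_i\le1$ by Assumptions 1 and 2.

\begin{definition}
Let $S=\sum_{i=1}^K d_i/\alpha_i$ if $\alpha>0$, and $S=\infty$ if $\alpha=0$. If no string of $X$ repeats an action, let $R$ be the sum of the values $f(a)$ of the $K$ most valuable distinct actions. Otherwise let $R=Kd_1$. Put
\[
B=\min\{S,R\}.
\]
\end{definition}

Since $d_1$ is the largest value of a single action, in either case
\[
\sum_{i=1}^K f(o_i)\le R\le Kd_1.
\]
Definition 7 of \cite{source} expresses the minimum of $S$ and $R$ through coefficients $\beta_i$. Our only change is the value of $R$ when actions may repeat. Remark 2 shows that this change is necessary.

\begin{theorem}
Under Assumptions 1 and 2,
\[
\frac{f(G_K)}{f(O_K)}\ge\frac{f(G_K)}{B}\ge\frac1K+\alpha\frac{K-1}{K}=1-\alpha_G\frac{K-1}{K}.
\]
\end{theorem}

\begin{proof}
Sort the numbers $f(o_1),\dots,f(o_K)$ as $v_1\ge\dots\ge v_K$. Fix $i$, and delete from $O_K$ all but its $i$ most valuable entries, breaking ties arbitrarily. By heredity the remaining string lies in $X$, so by augmentation one of its entries, say $a$, is feasible at $G_{i-1}$. Since $f(a)\ge v_i$,
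\[
\alpha_i v_i\le\alpha_i f(a)\stackrel{(1)}{\le}\rho_a(G_{i-1})\stackrel{(2)}{\le}d_i .
\]
Here (1) is the definition of $\alpha_i$ (or Assumption 1 if $f(a)=0$), and (2) is the greedy rule. Hence $\sum_i v_i\le S$. As also $\sum_i v_i\le R$, Assumption 2 gives
\[
f(O_K)=\sum_{i=1}^K\rho_{o_i}(O_{i-1})\le\sum_{i=1}^K v_i\le B .
\]
This proves the first inequality, because $f(O_K)\ge d_1>0$.

For the second inequality, we have
\[
\begin{aligned}
f(G_K)=d_1+\sum_{i=2}^K d_i
&\stackrel{(3)}{\ge} d_1+\alpha(B-d_1)\\
&\stackrel{(4)}{\ge}\Bigl(\alpha+\frac{1-\alpha}{K}\Bigr)B .
\end{aligned}
\]
Step (3) is trivial if $\alpha=0$, and otherwise follows from $B\le S\le d_1+\alpha^{-1}\sum_{i\ge2}d_i$. Step (4) uses $d_1\ge R/K\ge B/K$ and $\alpha\le1$. Dividing by $B$ completes the proof.
\end{proof}

\begin{remark}[Relation to the original statement]
For string matroids arising from set matroids, Theorem 1 is exactly \cite[Theorem 2]{source}. For the uniform string matroid, \cite[Definition 6]{source} still sums over $K$ \emph{distinct} actions. Call that sum $R_0$, and let $B_0=\min\{S,R_0\}$.

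Since $0<B_0\le B$, the printed inequality $f(G_K)/B_0\ge1-\alpha_G(K-1)/K$ follows from Theorem 1. The other printed claim, $f(O_K)\le B_0$, follows from our proof whenever $O_K$ has no repeated action, because then $\sum_i v_i\le R_0$.

Without that condition the claim is false. Take $\mathcal A=\{a,b\}$ and $K=2$, and let $f$ be additive with $f(a)=2$ and $f(b)=1$. The string $(a,a)$ has value $4$, while $S=4$ and $B_0=R_0=3$. Moreover, any nonnegative additive objective attains $Kd_1$ on the uniform string matroid. So $Kd_1$ is the smallest valid choice of $R$ there that depends only on the values of single actions.
\end{remark}

\begin{remark}[Why no matching is needed]
The action $a$ found at step $i$ serves only to bound the number $v_i$. It is not used up, and it may serve again at other steps. The $K$ steps are therefore independent of one another, whereas a matching requires distinct actions and hence a coordinated choice.

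Some use of augmentation is unavoidable. For a nonnegative additive objective on a set matroid, $\alpha=1$ and Theorem 1 says that the greedy algorithm is optimal, a property that characterizes matroids \cite[Section 1.8]{oxley}. Our proof uses no more combinatorics than the textbook proof of that special case.
\end{remark}

\section{Application}
In the sensor coverage problem of \cite{source}, an event at a point $x$ has mass $w(x)\ge0$, and a sensor at site $s$ detects it with probability $p(x,s)$. A string $A$ of sites has value
\[
f(A)=\sum_x w(x)\Bigl(1-\prod_{t\in A}\bigl(1-p(x,t)\bigr)\Bigr).
\]
Its marginal gains are
\[
\rho_s(A)=\sum_x w(x)\,p(x,s)\prod_{t\in A}\bigl(1-p(x,t)\bigr).
\]
These lie between $0$ and $f(s)$, so Theorem 1 applies under any matroid constraint on the sites.

For a small instance, put events of unit mass at $1,\dots,7$. Let sensors at sites $a$, $b$, $c$ detect exactly the events in $\{2,\dots,6\}$, $\{1,2,3\}$, $\{4,\dots,7\}$, respectively. Each site may be used once, and $a$ and $b$ may not both be used, so $K=2$. The greedy string is $(a,c)$, with gains $5$ and $1$, and $(c,b)$ is optimal with value $7$. Here $\alpha=1/4$ and $S=R=9$, so the theorem reads
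\[
\frac67\ge\frac69\ge\frac58 .
\]

In order of value, the optimal sites are $c,b$. This order does not give a matching to the greedy steps, because $b$ is infeasible after $a$. The proof simply uses $c$ at both steps.

\section{Conclusions and Future Work}
The improved greedy curvature bound of \cite{source} follows from the inequality $\alpha_i v_i\le d_i$ for the sorted optimal values, together with one line of arithmetic. The reordering lemma is not needed. It remains to be seen how much of the bound survives on domains that satisfy only a weaker form of augmentation.

\begin{thebibliography}{10}

\bibitem{cc}
M. Conforti and G. Cornu\'ejols, ``Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado--Edmonds theorem,'' \emph{Discrete Appl. Math.}, vol.~7, no.~3, pp.~251--274, 1984.

\bibitem{source}
B. Van Over, B. Li, E. K. P. Chong, and A. Pezeshki, ``An improved greedy curvature bound in finite-horizon string optimization with application to a sensor coverage problem,'' arXiv:2308.15758, 2023.

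\bibitem{li}
B. Li, B. Van Over, E. K. P. Chong, and A. Pezeshki, ``On bounds for greedy schemes in string optimization based on greedy curvatures,'' arXiv:2404.06669, 2024.

\bibitem{general}
B. Van Over, B. Li, E. K. P. Chong, and A. Pezeshki, ``A performance bound for the greedy algorithm in a generalized class of string optimization problems,'' arXiv:2409.05020, 2024.

\bibitem{rado}
R. Rado, ``Note on independence functions,'' \emph{Proc. London Math. Soc. (3)}, vol.~7, pp.~300--320, 1957.

\bibitem{gale}
D. Gale, ``Optimal assignments in an ordered set: An application of matroid theory,'' \emph{J. Combin. Theory}, vol.~4, pp.~176--180, 1968.

\bibitem{edmonds}
J. Edmonds, ``Matroids and the greedy algorithm,'' \emph{Math. Program.}, vol.~1, pp.~127--136, 1971.

\bibitem{zhang}
Z. Zhang, E. K. P. Chong, A. Pezeshki, and W. Moran, ``String submodular functions with curvature constraints,'' arXiv:1303.3018, 2013.

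\bibitem{svw}
M. Sviridenko, J. Vondr\'ak, and J. Ward, ``Optimal approximation for submodular and supermodular optimization with bounded curvature,'' arXiv:1311.4728, 2013.

\bibitem{oxley}
J. Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.

\end{thebibliography}
\end{document}
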